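# First-choice product line design with prices: constant-factor guarantees under log-concave part-worths, and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm must choose at most $b$ of $n$ listed designs and price them, knowing that each customer will buy her first choice. For arbitrary customer populations, this problem has no useful approximation guarantee unless P = NP. We show that one shape assumption changes this. Suppose that utility is linear in price, and that the part-worths and the positive price coefficient have a jointly log-concave distribution. Costs, correlations and the number of attributes are unrestricted.

We prove that pricing so as to halve every design's at-cost market share earns at least half the profit of any menu of those designs, even one with lotteries. The guarantee rises to $e^{-1/e}>0.69$, with a different share fraction, when willingness to pay is itself log-concave. For every width $b$, we give a randomized algorithm that earns at least $1/12$ of the optimal profit. Given relative-error estimates of purchase probabilities, its running time is polynomial in $n$ and in the logarithm of the instance's numerical range.

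Finally, we locate a sharp threshold. Let the population have density proportional to $\beta^{-\gamma}$ on a given polytope, where $\beta$ is the price coefficient. Our algorithm runs in polynomial time when $\gamma=0$. For every fixed rational $\gamma\in(0,1)$, approximation within $n^{1-\epsilon}$ is NP-hard.

*Key words:* product line design; first-choice models; multiproduct pricing; log-concavity; approximation algorithms.

## 1. Introduction

A firm that has completed a conjoint study must decide which designs to launch and what to charge for them. This is the *product line design* (PLD) problem. Its difficulty comes from cannibalization: a product aimed at one group of customers may attract others who would have paid more.

In the first-choice model, each customer buys the option she likes best. Bertsimas and Mišić (2019) developed an exact method for this model that accepts any collection of rankings. At that level of generality, approximation within $n^{1-\epsilon}$ is NP-hard (Aouad et al. 2018), although simple heuristics do very well on conjoint data (Belloni et al. 2008).

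Conjoint applications often have two features that arbitrary rankings lack. Price is under the firm's control, and heterogeneity is modeled by a distribution such as a multivariate normal. We ask whether these features make the problem provably easier. Our contributions are the following.

1. **Pricing.** We study *regular* populations, a class that includes every jointly log-concave distribution of part-worths and a positive price coefficient. The *share rule* raises prices from cost until each design keeps a fraction $\alpha$ of its share. With $\alpha=1/2$, it earns half the profit of any menu, including menus of lotteries. For log-concave willingness to pay, $\alpha=e^{-1/e}$ earns an $e^{-1/e}$ fraction. No other fixed fraction gives a better guarantee, even for one product.

2. **Selection.** For regular populations and any width limit, we give a $1/12$-approximation for selecting and pricing the line. It uses only approximate purchase probabilities. Its analysis rests on a new bound on the profit that omitted designs could earn.

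3. **A sharp threshold.** Regularity means $s$-concavity with $s=-1$. For every $s<-1$, both conclusions fail. Lotteries can earn $\Omega(n)$ times as much as any product line, and the best line is NP-hard to approximate within $n^{1-\epsilon}$.

The guarantees require that the firm choose prices, and they concern the population distribution. They do not cover fixed prices or an arbitrary finite list of respondents. We do not claim that $1/12$ is optimal.

Section 2 discusses earlier work. Section 3 treats pricing, Section 4 treats selection, and Section 5 establishes the threshold. Section 6 concludes. All proofs are in the electronic companion that follows the references.

## 2. Literature review

Exact methods for first-choice PLD include those of McBride and Zufryden (1988), Belloni et al. (2008), Bertsimas and Mišić (2019), and Khalid and Sturt (2025). They solve a finite instance, without a polynomial bound on running time. Guarantees for general choice models deteriorate with the range of prices (Berbeglia and Joret 2020, Gallego and Berbeglia 2021).

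Much more is known when values are independent across products. Chawla et al. (2007) obtain a constant factor for pricing, and Bowers et al. (2025) obtain approximation schemes. Independence fails in conjoint models, because designs share attributes. Under unrestricted correlation, pricing is hard to approximate (Briest 2008, Chalermsook et al. 2013), and lotteries can earn unboundedly more than posted prices (Briest et al. 2015, Hart and Nisan 2019). We know of no earlier constant guarantee for general log-concave part-worths with design-specific costs, with or without a width limit.

Our arguments draw on several earlier ideas. Caplin and Nalebuff (1991) used the inequalities of Prékopa (1973) and Borell (1975) to study demand in oligopoly, and our regularity condition is their concavity condition in measure form. Proportional reduction of quantities goes back to Ramsey (1927). Armstrong and Vickers (2018) identify demand systems for which it is exactly optimal. Quantile pricing is well understood in one dimension (see Azar et al. 2013), and the monotonicity of inverse demand is studied by Berry et al. (2013). Our selection algorithm uses an ordered threshold scan, as in Udwani (2025), but does not assume his submodular order property. Our lower bounds embed the geometrically scaled instances of the pricing literature in an almost regular population.

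## 3. Method

### 3.1. Background

There are $n$ designs, with unit costs $c_1,\dots,c_n$. There is also a nonempty finite set of outside options, such as not buying or buying a competitor's product at its fixed price.

A customer has a utility $w_j$ for each option and a price coefficient $\beta>0$. If design $i$ is sold at *margin* $p_i$, she obtains $w_i-\beta(c_i+p_i)$ from it. Her *values* are $v_i=w_i/\beta-c_i$ for designs and $v_o=w_o/\beta$ for outside options. Let $\mu$ be the distribution of the vector $\mathbf v$, and put $v_0=\max_o v_o$.

**Assumption 1.** *For each design $i$ and each other option $j$, the difference $v_i-v_j$ has no atoms.*

For a set $S$ of designs with margins $\mathbf p$, define

$$U_{\mathbf p}(\mathbf v)=\max\Big\{v_0,\ \max_{i\in S}(v_i-p_i)\Big\},\qquad C_i(\mathbf p)=\{\mathbf v: v_i-p_i=U_{\mathbf p}(\mathbf v)\}.$$

The set $C_i(\mathbf p)$ is a convex polyhedron. Demand is $D_i(S,\mathbf p)=\mu(C_i(\mathbf p))$, and profit is $\Pi(S,\mathbf p)=\sum_i p_iD_i(S,\mathbf p)$. We omit $S$ when it is clear. By Assumption 1, ties have probability zero and demand is continuous.

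Margins lie in $[0,H]$, where $H=\infty$ is allowed in this section. The PLD problem is

$$Z_b^*=\sup\{\Pi(S,\mathbf p): |S|\le b,\ \mathbf p\in[0,H]^S\}.\tag{1}$$

Restricting margins to a grid gives the model of Bertsimas and Mišić (2019), with one candidate product for each pair of a design and a margin.

We also use a stronger benchmark. A *menu over $S$* is a family of offers $(h,r)$ that includes $(v_0,0)$. Here $r\in[0,H]$ is a margin and $h$ is a real convex function of $\mathbf v$. We require that $\sup h\le U_{\mathbf 0}$ almost surely, where the supremum is over all offers. Each customer takes an offer maximizing $h(\mathbf v)-r$. The menu's profit is the expectation of the margin $r(\mathbf v)$ she pays, which we assume measurable.

Product lines are menus. So are menus of lotteries, since a lottery that delivers design $i$ with probability $\ell_i$ has $h=\sum_i\ell_iv_i+(1-\sum_i\ell_i)v_0$.

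### 3.2. Regular populations

For $s<0$, we call $\mu$ *$s$-concave* if

$$\mu\big((1-\lambda)A+\lambda B\big)\ge\big((1-\lambda)\mu(A)^s+\lambda\mu(B)^s\big)^{1/s}$$

for all $\lambda\in(0,1)$ and all closed convex sets $A,B$ of positive measure. The case $s=0$ uses the geometric mean and is log-concavity. The condition weakens as $s$ decreases. We call $\mu$ *regular* if it is $(-1)$-concave.

**Proposition 1.** *If $(\mathbf w,\beta)$ has a log-concave distribution and $\beta>0$ almost surely, then $\mu$ is regular.*

This is a form of an inequality of Ball (1988); Section EC.1 gives the proof. It applies when utilities are linear in part-worths that are jointly log-concave with $\beta$. Examples include a multivariate normal truncated to $\beta>0$ and the uniform distribution on a polytope. Independent logit or probit errors may be added to $\mathbf w$. If $\beta$ is constant, then $\mu$ itself is log-concave.

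We treat two cases together, with the following notation.

| Population | $a(t)$ | $\kappa$ | $\alpha=a(\kappa)$ |
|---|---|---|---|
| Regular | $1/(1+t)$ | $1$ | $1/2$ |
| Log-concave | $e^{-t}$ | $1/e$ | $e^{-1/e}$ |

In both cases, for $m>0$, $t,t'\ge0$ and closed convex $A,B$,

$$\mu(A)\ge m\,a(t),\quad \mu(B)\ge m\,a(t')\quad\Longrightarrow\quad \mu\big((1-\lambda)A+\lambda B\big)\ge m\,a\big((1-\lambda)t+\lambda t'\big).\tag{2}$$

One of these two cases, together with Assumption 1, is assumed through the end of Section 4.

### 3.3. The share rule

Fix $S$, and let $m_i=D_i(S,\mathbf 0)$ be the *at-cost share* of design $i$. We delete designs with $m_i=0$, which changes $U_{\mathbf 0}$ only on a null set. Given caps $\mathbf u\in[0,H]^S$, define for $t\ge0$

$$\mathcal P(t)=\{\mathbf p\in\mathbb R^S:\ \mathbf 0\le\mathbf p\le\mathbf u,\ \ \mathbf D(\mathbf p)\ge a(t)\,\mathbf m\}.$$

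**Proposition 2.** *The following hold.*

*(a) $(1-\lambda)\mathcal P(t)+\lambda\mathcal P(t')\subseteq\mathcal P((1-\lambda)t+\lambda t')$ for $\lambda\in[0,1]$.*

*(b) $\mathcal P(t)$ is compact and has a greatest element $\mathbf p(t)$. Each $p_i(t)$ is continuous, nondecreasing and concave in $t$.*

*(c) If $p_i(t)<u_i$, then $D_i(\mathbf p(t))=a(t)m_i$.*

The proof is in Section EC.2. The next proposition is the central inequality of the paper.

**Proposition 3.** *Suppose that a menu over $S$ contains the offer $(v_i,u_i)$ whenever $u_i<\infty$. Then its profit is at most $\mathbf m\cdot\mathbf p(\kappa)$.*

The proof (Section EC.3) bounds a menu's profit by the utility that customers gain from a small proportional discount. It expresses this gain as an integral along the path $\mathbf p(t)$, in which each term compares the measures of two convex sets. Inequality (2) then bounds each term.

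The *share rule* takes $u_i=H$ for all $i$ and charges $\mathbf p^*=\mathbf p(\kappa)$. When $H=\infty$, each design keeps exactly the fraction $\alpha$ of its at-cost share. Write $B(S)=\mathbf m\cdot\mathbf p^*$.

**Theorem 1.** *Let $\mu$ be regular or log-concave and satisfy Assumption 1. Every menu over $S$ earns at most $B(S)$, and the share rule earns at least $\alpha B(S)$.*

The proof is in Section EC.4. Theorem 1 says that no menu can earn more than the firm would collect if all at-cost buyers kept their choices and paid the share rule's margins.

The constants are the best possible for a rule that uses a fixed fraction $\alpha'$. Consider one design with $v_0=0$ and $H=\infty$. If its value is almost constant, the rule earns about an $\alpha'$ fraction of the optimum. If its value has survival function $a(t)$, the optimal profit is $\sup_t ta(t)=\kappa$. For $\alpha'\ge\alpha$, the rule then earns at most $\kappa a(\kappa)=\alpha\kappa$. Thus additional products, and the cannibalization among them, do not worsen the guarantee.

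### 3.4. Comparison with simpler rules and bounds

The following examples show why both the rule and the upper bound are needed.

**Example 1 (a common margin).** Let $\theta$ be standard exponential, $v_0=0$, and $v_i=10^i(\theta-i\ln10)$. This population is log-concave. A common margin $q$ earns $\max_i(q/10^i)e^{-q/10^i}\le1/e$. With margins $p_i=10^i$, customers with $\theta-i\ln10\in[2,3]$ buy design $i$, so the profit is at least $n(e^{-2}-e^{-3})$.

**Example 2 (the linear relaxation).** Take one design with value $1/\beta$, where $\beta$ is uniform on $(0,1]$, and let $v_0=0$. Every product line earns at most 1. Use the margins $\delta,2\delta,\dots,H$, with $\delta\le1/2$ and $H\ge1$, in formulation (2) of Bertsimas and Mišić (2019), without a width constraint. Set every product variable to $1/2$, and split each customer equally between her cheapest and her most expensive acceptable product. This is feasible for the relaxation and has value at least $(1+\ln H-\delta)/2$. That relaxation therefore has an unbounded gap on regular populations.

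## 4. Product lines of limited width

### 4.1. Bounding the value of omitted designs

Theorem 1 prices a given set of designs. To select the set, we must compare it with lines that use other designs.

**Proposition 4.** *Let $H<\infty$, let $S$ be a set of designs, let $(T,\mathbf p')$ be a product line, and let $\lambda\in(0,1)$. Let $z_j$ be the share of design $j$ when $S$ is offered at cost and each $j\in T\setminus S$ is offered at margin $\lambda p'_j$. Then*

$$\Pi(T,\mathbf p')\le\frac{B(S)}{\alpha(1-\lambda)}+\sum_{j\in T\setminus S}p'_jz_j.\tag{3}$$

The proof is in Section EC.5. In words, another line can be much more profitable than $S$ only if its new designs, at a discount, attract substantial business against $S$ sold at cost.

### 4.2. Computing the share rule

A *demand oracle* returns $D_i(S,\mathbf p)$ within a factor $1\pm\delta$, in time polynomial in $1/\delta$ and the length of the query. We assume that we know an integer $\Lambda$ such that

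$$H\le2^\Lambda,\qquad Z_1^*\ge2^{-\Lambda},\qquad D_i(S,2^{-\Lambda}\mathbf e_i)\ge0.9\,D_i(S,\mathbf 0)\quad\text{for all } S \text{ and } i\in S.\tag{4}$$

Such a $\Lambda$ exists whenever $H<\infty$ and $Z_1^*>0$. It plays the role of the bit length of the instance.

**Proposition 5.** *Given a demand oracle, a set $S$ and $\epsilon>0$, margins that earn at least $(1-\epsilon)\alpha B(S)$ can be found with probability at least $1-\epsilon$, in time polynomial in $n$, $\Lambda$ and $1/\epsilon$.*

Profit need not be concave in the margins. However, the share rule maximizes a linear function over the convex set $\mathcal P(\kappa)$, and the proof (Section EC.6) uses this.

### 4.3. Overall algorithmic approach

Let $Q$ consist of the numbers $\epsilon2^{-\Lambda}(1+\epsilon)^k$, for $k\ge0$, that do not exceed $H$.

**Algorithm 1.** For each threshold $\tau=2^{-\Lambda}(1+\epsilon)^k/(12b)$, with $k\ge0$ and $\tau\le H$:

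1. Start with the empty line. Scan the pairs $(j,q)\in\{1,\dots,n\}\times Q$ in nondecreasing order of $q$.
2. Add design $j$ at margin $q$ if it is absent, the line has fewer than $b$ designs, and the addition raises profit by at least $\tau$.
3. Record the final line. Also record the same designs repriced by Proposition 5.

Return the most profitable recorded line.

**Theorem 2.** *Let $\mu$ be regular or log-concave and satisfy Assumption 1. Suppose that a demand oracle and a $\Lambda$ satisfying (4) are given. For every $b\le n$, Algorithm 1 runs in time polynomial in $n$, $\Lambda$ and $1/\epsilon$. With probability at least $1-\epsilon$, it returns a line of at most $b$ designs with profit at least*

$$\Big[\big(1/\alpha+\sqrt2\big)^{-2}-O(\epsilon)\Big]Z_b^*.$$

*For small $\epsilon$, this exceeds $Z_b^*/12$.*

The proof (Section EC.7) has two cases. If the scan fills the line, the thresholds guarantee its profit. If it does not, the last term of (3) is small, and either the scanned line or its repriced version is good.

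## 5. A sharp threshold

To compare algorithms and hardness in one input model, define a *$\gamma$-polytope population* as follows. The vector $(\mathbf y,\beta)$ has density proportional to $\beta^{-\gamma}$ on a full-dimensional rational polytope contained in $\{\beta>0\}$. Utilities are rational linear functions of the part-worths $\mathbf y$. The input consists of the polytope's inequalities, these functions, the costs, $H$ and $b$. We continue to impose Assumption 1.

**Corollary 1.** *For $0$-polytope populations, problem (1) has a randomized polynomial-time $1/12$-approximation. When $b=n$, it has a $(1/2-\epsilon)$-approximation for every $\epsilon>0$.*

The proof is in Section EC.8. Any positive exponent destroys these guarantees.

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$.*

*(a) Every $\gamma$-polytope population is $s$-concave with $s=-1/(1-\gamma)$.*

*(b) For every $n\ge3$, there is such a population for which a menu of lotteries earns $\Omega(n)\cdot Z_n^*$.*

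*(c) For every $\epsilon>0$, it is NP-hard to find a line with profit at least $Z_n^*/n^{1-\epsilon}$ for such populations, even with zero costs.*

As $\gamma$ decreases to zero, the exponent in (a) increases to $-1$. Hence $-1$ is the exact concavity exponent at which the constant guarantees end.

The proof (Section EC.9) places customer segments at widely separated values of $\beta$. The factor $\beta^{-\gamma}$ makes all of these segments comparably profitable, while the support remains convex.

## 6. Conclusions

When the firm sets prices and the population is regular, cannibalization does not prevent a constant-factor solution of the first-choice PLD problem. A single convex program prices any set of designs within a factor of two of the best menu, and a threshold scan handles the width limit. The concavity exponent cannot be weakened. It remains open to determine the best constant under a width limit and to treat more general constraints on the line.

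## References

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Oper. Res.* 66(6).

Armstrong M, Vickers J (2018) Multiproduct pricing made simple. *J. Political Econom.* 126(4).

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74(1).

Azar P, Daskalakis C, Micali S, Weinberg SM (2013) Optimal and efficient parametric auctions. *Proc. SODA*.

Ball K (1988) Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88(1).

Belloni A, Freund R, Selove M, Simester D (2008) Optimizing product line designs: Efficient methods and comparisons. *Management Sci.* 54(9).

Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82.

Berry S, Gandhi A, Haile P (2013) Connected substitutes and invertibility of demand. *Econometrica* 81(5).

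Bertsimas D, Mišić VV (2019) Exact first-choice product line optimization. *Oper. Res.* 67(3).

Borell C (1975) Convex set functions in $d$-space. *Period. Math. Hungar.* 6.

Bowers R, Garbea M, Pountourakis E, Taggart S (2025) Polynomial-time approximation schemes via utility alignment: Unit-demand pricing and more. arXiv:2506.20030.

Briest P (2008) Uniform budgets and the envy-free pricing problem. *Proc. ICALP*.

Briest P, Chawla S, Kleinberg R, Weinberg SM (2015) Pricing lotteries. *J. Econom. Theory* 156.

Caplin A, Nalebuff B (1991) Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59(1).

Chalermsook P, Laekhanukit B, Nanongkai D (2013) Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. *Proc. SODA*.

Chawla S, Hartline JD, Kleinberg R (2007) Algorithmic pricing via virtual valuations. *Proc. EC*.

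Dyer M, Frieze A, Kannan R (1991) A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38(1).

Gallego G, Berbeglia G (2021) Bounds and heuristics for multi-product personalized pricing. arXiv:2102.03038.

Hart S, Nisan N (2019) Selling multiple correlated goods: Revenue maximization and menu-size complexity. *J. Econom. Theory* 183.

Khalid H, Sturt B (2025) Assortment optimization and the sample average approximation. arXiv:2510.00850.

Lee YT, Sidford A, Vempala SS (2018) Efficient convex optimization with membership oracles. *Proc. COLT*.

McBride RD, Zufryden FS (1988) An integer programming approach to the optimal product line selection problem. *Marketing Sci.* 7(2).

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Ramsey FP (1927) A contribution to the theory of taxation. *Econom. J.* 37.

Udwani R (2025) Submodular order functions and assortment optimization. *Management Sci.* 71(1).

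Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.* 3.

---

# Electronic companion: proofs

## EC.1. Proof of Proposition 1

We follow Ball's argument. Costs only translate $\mathbf v$, so we may take them to be zero. If $\beta$ is constant, then $\mu$ is log-concave and hence regular. Otherwise, $(\mathbf w,\beta)$ has a log-concave density on the affine hull of its support.

For a convex set $A$, let $f_A(r)$ be the integral of this density over the slice $\{\beta=r,\ \mathbf w\in rA\}$, normalized so that $\int f_A=\mu(A)$. By Prékopa's theorem that marginals preserve log-concavity, $f_A$ is log-concave.

Let $A,B$ have positive measure, and put $C=(1-\lambda)A+\lambda B$. Let $r(x)$ and $s(x)$, for $x\in(0,1)$, be the quantile functions of $f_A/\mu(A)$ and $f_B/\mu(B)$. They are continuously differentiable, with $f_A(r)r'=\mu(A)$ and $f_B(s)s'=\mu(B)$. Define $t$ and $\theta$ by

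$$\frac1t=\frac{1-\lambda}{r}+\frac\lambda s,\qquad \theta=\frac{\lambda t}{s}.$$

Then $(1-\theta)r+\theta s=t$ and $(1-\theta)rA+\theta sB=tC$. The Prékopa–Leindler inequality on the slices gives $f_C(t)\ge f_A(r)^{1-\theta}f_B(s)^\theta$. Also,

$$t'=(1-\theta)\frac{tr'}r+\theta\frac{ts'}s\ge\Big(\frac{tr'}r\Big)^{1-\theta}\Big(\frac{ts'}s\Big)^\theta.$$

Multiplying, and using that a geometric mean is at least the harmonic mean, we obtain

$$f_C(t)\,t'\ge\Big(\frac{t\mu(A)}r\Big)^{1-\theta}\Big(\frac{t\mu(B)}s\Big)^\theta\ge\Big(\frac{1-\lambda}{\mu(A)}+\frac\lambda{\mu(B)}\Big)^{-1}.$$

Integrating over $x\in(0,1)$ proves the claim. □

## EC.2. Proof of Proposition 2

The inequalities defining $C_i(\mathbf p)$ are jointly linear in $(\mathbf v,\mathbf p)$. Therefore

$$(1-\lambda)C_i(\mathbf p)+\lambda C_i(\mathbf p')\subseteq C_i\big((1-\lambda)\mathbf p+\lambda\mathbf p'\big),$$

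and (2) gives (a).

The set $\mathcal P(t)$ contains $\mathbf 0$ and is closed. It is bounded because $D_i(\mathbf p)\le\mu(v_i-v_0\ge p_i)$, which tends to zero as $p_i$ grows. Raising other margins cannot reduce the demand for $i$, so $\mathcal P(t)$ is closed under coordinatewise maxima. The maximizer of $\sum_ip_i$ is therefore its greatest element.

The sets $\mathcal P(t)$ increase with $t$, so $\mathbf p(t)$ is nondecreasing. Part (a) makes it concave, and hence continuous for $t>0$. Its limit as $t\downarrow0$ belongs to $\mathcal P(0)$ and dominates $\mathbf p(0)$, so it equals $\mathbf p(0)$. This proves (b).

If $p_i(t)<u_i$ and the demand constraint for $i$ were slack, we could raise $p_i(t)$ and remain in $\mathcal P(t)$. This proves (c). □

## EC.3. Proof of Proposition 3

**Step 1: the path.** Extend the path to $[-1,0]$ by $\mathbf p(t)=(1+t)\mathbf p(0)$. On this interval, $\mathbf D(\mathbf p(t))\ge\mathbf m$ by Proposition 2(a). Equality holds, because nonnegative margins cannot increase total demand.

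The extended path is absolutely continuous on bounded intervals. At a point of differentiability, $p_i(t)=u_i$ implies $\dot p_i(t)=0$. Writing $t^+=\max\{t,0\}$, we thus have

$$\dot p_i(t)>0\quad\Longrightarrow\quad D_i(\mathbf p(t))=a(t^+)\,m_i.\tag{EC.1}$$

**Step 2: an integral identity.** For $\lambda\in[0,1]$, let

$$G_\lambda(\mathbf v)=\sup_{(h,r)}\big(h(\mathbf v)-\lambda r\big)$$

be the utility from the menu when its margins are multiplied by $\lambda$. Almost surely, $v_0\le G_\lambda\le U_{\mathbf 0}$. Define the closed convex sets

$$A_i(t,\lambda)=\{\mathbf v\in C_i(\lambda\mathbf p(t)):\ G_\lambda(\mathbf v)\le v_i-\lambda p_i(t)\}.$$

For fixed $\mathbf v$, the function $t\mapsto\max\{U_{\lambda\mathbf p(t)},G_\lambda\}$ is the maximum of a constant and the absolutely continuous functions $v_i-\lambda p_i(t)$. For almost every $t$, its derivative equals that of every function attaining the maximum. For fixed $t$, almost every $\mathbf v$ has at most one design attaining the maximum, and design $i$ attains it exactly when $\mathbf v\in A_i(t,\lambda)$. For $T>0$, Tonelli's theorem gives

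$$\mathbb E\big[U_{\mathbf 0}-\max\{U_{\lambda\mathbf p(T)},G_\lambda\}\big]=\lambda\sum_i\int_{-1}^T\mu(A_i(t,\lambda))\,\dot p_i(t)\,dt.\tag{EC.2}$$

Both sides are finite.

**Step 3: discounting the menu.** Let $E_T=\{U_{\mathbf p(T)}\le G_1\}$. These events increase with $T$. Outside $E_T$, the best option at $\mathbf p(T)$ is a design $i$. It satisfies $p_i(T)<u_i$, since otherwise the same offer would be in the menu. Proposition 2(c) therefore gives $\mu(E_T)\ge1-a(T)$, which tends to 1.

A customer can keep her original offer after the discount, so $G_\lambda-G_1\ge(1-\lambda)r(\mathbf v)$. The difference

$$\max\{U_{\lambda\mathbf p(T)},G_\lambda\}-\max\{U_{\mathbf p(T)},G_1\}$$

is nonnegative, and on $E_T$ it is at least $G_\lambda-G_1$. Subtracting (EC.2) at $\lambda$ from (EC.2) at 1 yields

$$(1-\lambda)\,\mathbb E[r(\mathbf v)\mathbb I_{E_T}]\le\sum_i\int_{-1}^T\big[\mu(A_i(t,1))-\lambda\mu(A_i(t,\lambda))\big]\dot p_i(t)\,dt.\tag{EC.3}$$

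**Step 4: comparing the convex sets.** We claim that

$$(1-\lambda)A_i(t,0)+\lambda A_i(t,1)\subseteq A_i(t,\lambda).\tag{EC.4}$$

Take $\mathbf v^0\in A_i(t,0)$ and $\mathbf v^1\in A_i(t,1)$, and put $\mathbf v=(1-\lambda)\mathbf v^0+\lambda\mathbf v^1$. As in Section EC.2, $\mathbf v\in C_i(\lambda\mathbf p(t))$. For every offer $(h,r)$, convexity of $h$ gives

$$h(\mathbf v)-\lambda r\le(1-\lambda)h(\mathbf v^0)+\lambda\big(h(\mathbf v^1)-r\big)\le(1-\lambda)v^0_i+\lambda\big(v^1_i-p_i(t)\big)=v_i-\lambda p_i(t).$$

This proves (EC.4).

Because $G_0\le U_{\mathbf 0}$ almost surely, $\mu(A_i(t,0))=m_i$. Now suppose that $\dot p_i(t)>0$. If $\mu(A_i(t,1))=0$, the bracket in (EC.3) is nonpositive and we discard it. Otherwise, (EC.1) lets us write $\mu(A_i(t,1))=m_ia(\sigma)$ for some $\sigma=\sigma_i(t)\ge t^+$. By (2) and (EC.4),

$$\mu(A_i(t,\lambda))\ge m_i\,a(\lambda\sigma).$$

The bracket is therefore at most $m_i[a(\sigma)-\lambda a(\lambda\sigma)]$.

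**Step 5: taking limits.** Let $g(t)=\frac{d}{dt}(ta(t))$. This is $(1+t)^{-2}$ in the regular case and $(1-t)e^{-t}$ in the log-concave case. In both cases $|g|\le1$, $g(0)=1$, the positive part $g^+$ is nonincreasing, and $\int_0^\infty g^+=\kappa$.

The derivative of $\lambda a(\lambda\sigma)$ in $\lambda$ is $g(\lambda\sigma)$. Hence $[a(\sigma)-\lambda a(\lambda\sigma)]/(1-\lambda)$ is bounded by 1 in absolute value. As $\lambda\uparrow1$, it tends to $g(\sigma)\le g^+(t^+)$.

Divide (EC.3) by $1-\lambda$, let $\lambda\uparrow1$, and then let $T\to\infty$. With $P(t)=\mathbf m\cdot\mathbf p(t)$, we obtain

$$\mathbb E[r(\mathbf v)]\le P(0)+\int_0^\infty g^+(t)\dot P(t)\,dt.$$

By Proposition 2(b), the right derivative $\dot P$ is nonincreasing on $(0,\infty)$. Thus $(g^+-\mathbb I_{[0,\kappa]})(\dot P-\dot P(\kappa))\le0$ pointwise. The first factor integrates to zero, so the last integral is at most $\int_0^\kappa\dot P$. We conclude that $\mathbb E[r(\mathbf v)]\le P(\kappa)$. □

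## EC.4. Proof of Theorem 1

If $H<\infty$, add the offers $(v_i,H)$ to the given menu. A customer either keeps her choice or switches to the highest permitted margin, so profit does not fall. Proposition 3 then bounds the profit by $B(S)$. If $H=\infty$, it applies directly. Finally, $\mathbf D(\mathbf p^*)\ge\alpha\mathbf m$ gives $\Pi(S,\mathbf p^*)\ge\alpha B(S)$. □

## EC.5. Proof of Proposition 4

Form an auxiliary market with designs $S\cup T$, in which the cost of each $j\in T\setminus S$ is raised by $\lambda p'_j$. Its value distribution is a translate of $\mu$, and its at-cost shares are $\mathbf z$. Use the caps $u_i=H$ for $i\in S$ and $u_j=(1-\lambda)p'_j$ for $j\in T\setminus S$.

In terms of the original values, consider the menu consisting of $(v_0,0)$ and the offers

$$\big(v_j-\lambda p'_j,\ (1-\lambda)p'_j\big)\ \text{ for } j\in T,\qquad (v_i,H)\ \text{ for } i\in S.$$

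This menu satisfies the hypothesis of Proposition 3 in the auxiliary market. Each customer either chooses as she does under $(T,\mathbf p')$ or pays $H$. Its profit is therefore at least $(1-\lambda)\Pi(T,\mathbf p')$. Writing $\mathbf p$ for the auxiliary vector $\mathbf p(\kappa)$, we obtain

$$(1-\lambda)\Pi(T,\mathbf p')\le\sum_{i\in S:\,z_i>0}z_ip_i+(1-\lambda)\sum_{j\in T\setminus S}z_jp'_j.$$

Now offer only the designs $i\in S$ with $z_i>0$, at margins $p_i$. Removing the other designs cannot reduce their demands, so this line earns at least $\alpha\sum_iz_ip_i$. By Theorem 1, it earns at most $B(S)$. The first sum above is thus at most $B(S)/\alpha$, and (3) follows. □

## EC.6. Proof of Proposition 5

We use the following result of Lee et al. (2018). Let a convex body in $\mathbb R^k$ contain a known ball of radius $1/\mathrm{poly}(k)$ and lie in a ball of radius $\mathrm{poly}(k)$. A unit linear objective can then be maximized to accuracy $\epsilon'$ in randomized polynomial time, with failure probability at most $\epsilon'$. The membership test may err within distance $(\epsilon'/k)^{O(1)}$ of the boundary. The output lies within $\epsilon'$ of the body, and a small move toward the center of the inner ball makes it feasible.

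The oracle identifies the designs with $m_i=0$, which we delete. Let $k$ be the number remaining, and let $K=\mathcal P(\kappa)$. This set is convex. By (4), it contains $\mathbf 0$ and every $2^{-\Lambda}\mathbf e_i$.

Oracle calls with accuracy $\delta$ give a test that accepts every point of $K$, and accepts only points $\mathbf p\in[0,H]^k$ with

$$\mathbf D(\mathbf p)\ge a\big((1+O(\delta))\kappa\big)\,\mathbf m.$$

By Proposition 2(a), applied with $\mathbf 0\in\mathcal P(0)$, every accepted point satisfies $\mathbf p/(1+O(\delta))\in K$.

We rescale $K$ by the basis-exchange method of Awerbuch and Kleinberg (2008). Maintain a basis of $\mathbb R^k$ consisting of points of $K$, starting with the vectors $2^{-\Lambda}\mathbf e_i$. In the coordinates of this basis, $K'=K\cap[-4,4]^k$ contains the standard simplex. Our test is a membership test for $K'$ with error $O(\delta\sqrt k)$, so the cited result applies with inverse polynomial $\delta$.

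Maximize and minimize each coordinate over $K'$ to accuracy $1/2$. If a point is found with a coordinate of absolute value at least 2, exchange it for the corresponding basis vector. This at least doubles the absolute determinant, which lies between $2^{-k\Lambda}$ and $k!\,2^{k\Lambda}$. There are therefore polynomially many exchanges. At termination $K'\subseteq[-3,3]^k$, so $K=K'$ by convexity.

Finally, maximize $\hat{\mathbf m}\cdot\mathbf p$ over $K$, where $\hat{\mathbf m}$ is the oracle's estimate of $\mathbf m$. In the current basis, each objective coefficient lies between zero and the optimal value. Inverse polynomial accuracy thus gives $\mathbf p\in K$ with $\mathbf m\cdot\mathbf p\ge(1-\epsilon)B(S)$. Its profit is at least $\alpha\,\mathbf m\cdot\mathbf p$. □

## EC.7. Proof of Theorem 2

The grids have polynomial size, so the running time follows from Proposition 5. We first assume that profits are evaluated exactly.

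Write $Z=Z_b^*$, $c=(1/\alpha+\sqrt2)^{-2}$ and $\lambda=\sqrt{2c}$. Then $c>1/12$ and $1-\lambda=\sqrt c/\alpha$, so

$$\frac1{\alpha^2(1-\lambda)}+\frac2\lambda=\frac1c.\tag{EC.5}$$

Let $R$ be the profit returned. Consider a threshold with $cZ\le b\tau\le(1+\epsilon)cZ$. If its scan adds $b$ designs, then $R\ge b\tau\ge cZ$ and we are done.

Otherwise, let $S$ be the final set, and let $\rho(\mathbf v)$ be the margin paid at the end of the scan. Margins are scanned in nondecreasing order. Hence no addition, whether made or only tested, lowers any customer's payment.

Let $(T,\mathbf p')$ be optimal for (1); it exists by continuity. For $j\in T\setminus S$, let $F_j$ be the event of probability $z_j$ in Proposition 4. These events are disjoint up to null sets. Designs with $\lambda p'_j<\epsilon2^{-\Lambda}$ contribute at most $\epsilon Z$ to $\lambda\sum_jp'_jz_j$. For each other $j$, choose $q_j\in Q$ with $q_j\le\lambda p'_j\le(1+\epsilon)q_j$.

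The pair $(j,q_j)$ was rejected because its gain was below $\tau$. Almost every customer in $F_j$ would have switched to it, since she prefers it even to $S$ at cost. Her payment at that time was at most $\min\{q_j,\rho(\mathbf v)\}$. Therefore

$$\mathbb E\big[(q_j-\rho)^+\,\mathbb I_{F_j}\big]<\tau.$$

Summing over at most $b$ designs gives $\sum_jq_jz_j\le\mathbb E\rho+b\tau\le R+b\tau$. It follows that

$$\lambda\sum_{j\in T\setminus S}p'_jz_j\le(1+\epsilon)(R+b\tau)+\epsilon Z.$$

With probability at least $1-\epsilon$, repricing gives $R\ge(1-\epsilon)\alpha B(S)$. Substituting both bounds in (3), and using $R\le Z$, we obtain

$$Z\le\frac{R}{\alpha^2(1-\lambda)}+\frac{R+cZ}{\lambda}+O(\epsilon)Z.$$

By (EC.5), this implies $R\ge(c-O(\epsilon))Z$.

Every line that the algorithm evaluates has at most $b$ designs and so has profit at most $Z$. With oracle accuracy $\delta=\epsilon/b$, each gain in the scan considered above has error $O(\epsilon\tau)$. The final comparison has error $O(\epsilon Z)$. Both errors are absorbed in the $O(\epsilon)$ term. □

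## EC.8. Proof of Corollary 1

The uniform distribution on a polytope is log-concave, so $\mu$ is regular by Proposition 1. For rational margins, the customers who choose $i$ form a rational polytope in $(\mathbf y,\beta)$. The randomized volume algorithm of Dyer et al. (1991) therefore supplies a demand oracle, whose failure probability can be made negligible by repetition.

It remains to bound $\Lambda$. Let $N$ be the input length and $d$ the dimension. If $D_i(S,\mathbf 0)>0$, the corresponding polytope is full-dimensional. It has probability at least $2^{-\mathrm{poly}(N)}$, and contains a point at which every choice inequality has slack at least $2^{-\mathrm{poly}(N)}$.

Contract the polytope toward that point by the factor $1-1/(10d)$. This retains at least $0.9$ of its volume, and every retained point has slack at least $2^{-\mathrm{poly}(N)}$. Since $\beta\le2^{\mathrm{poly}(N)}$, these customers still buy $i$ at a margin of $2^{-\mathrm{poly}(N)}$. Hence (4) holds with $\Lambda=\mathrm{poly}(N)$, unless $Z_1^*=0$, in which case every line is optimal.

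Theorem 2 gives the first claim. Theorem 1 and Proposition 5, applied to the set of all designs, give the second. □

## EC.9. Proof of Theorem 3

### EC.9.1. Proof of part (a)

Borell (1975) proved that a probability density $\varphi^{-(d+r)}$ on a convex subset of $\mathbb R^d$, with $\varphi$ positive and convex and $r>0$, defines a $(-1/r)$-concave measure.

Let $\mathbf y\in\mathbb R^L$. The map $(\mathbf y,\beta)\mapsto(\mathbf y/\beta,1/\beta)$ takes the polytope to a polytope in $\mathbb R^{L+1}$. With $x=1/\beta$, the image density is proportional to $x^{-(L+2-\gamma)}$. Borell's theorem applies with $d=L+1$ and $r=1-\gamma$. The value vector is an affine image of this vector, and affine maps preserve $s$-concavity. □

### EC.9.2. A population built from a set system

Implied constants below depend only on $\gamma$. Let $N_1,\dots,N_L$ be nonempty sets of designs. Let $\delta$ be the largest power of $1/2$ such that $\delta\le1/(100L)$ and $\delta^{1/\gamma}$ is rational. Put

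$$\eta=\delta^L,\qquad \theta_k=(\delta\eta)^{k/\gamma},\qquad V_k=\delta^k/\theta_k\qquad(k=0,\dots,L).$$

Then $\theta_k\le\delta\eta\,\theta_{k-1}$ and $(V_{k-1}/V_k)^\gamma\le\delta$. Take the polytope

$$\eta\theta_L\le\beta\le\eta,\qquad 0\le y_l\le\min\{1,\ \eta+\beta/\theta_l\}\quad(l=1,\dots,L).$$

Set $w_j=\sum_{l:\,j\in N_l}\delta^ly_l$. Costs are zero, $v_0=0$, and $H=V_L$. The description has size polynomial in $n$ and $L$. The bounds below hold under any tie-breaking, and identical designs can be merged to satisfy Assumption 1.

We measure profit with respect to the unnormalized density $\eta\beta^{-\gamma}$, which does not affect ratios. *Segment $k$* consists of the customers with $\eta\theta_k<\beta\le\eta\theta_{k-1}$. In this segment, the range of $y_l$ has length

- exactly $1$, if $l>k$;
- at most $\min\{1,2\beta/\theta_k\}$, if $l=k$;
- between $\eta$ and $\eta(1+\eta^{k-1-l})$, if $l<k$.

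The marginal density $f$ of $\beta$ on segment $k$ therefore satisfies

$$f(\beta)\le6\eta^k\beta^{-\gamma}\min\{1,\beta/\theta_k\},\qquad\text{and}\qquad f(\beta)\ge\eta^k\beta^{-\gamma}\ \text{ if }\beta\ge\theta_k.\tag{EC.6}$$

Put $Y=\delta^ky_k/\beta$ and $\xi=4\delta^{k+1}/\beta$. The same ranges show that, in segment $k$,

$$0\le v_j-Y\,\mathbb I\{j\in N_k\}\le\xi,\qquad Y\le\min\{\delta^k/\beta,\ 2V_k\}.\tag{EC.7}$$

By (EC.6) and $\theta_k^\gamma=(\delta\eta)^k$, the integral of $\xi$ over segment $k$ is at most

$$24\,\delta^{k+1}\eta^k\int_0^\infty\beta^{-1-\gamma}\min\{1,\beta/\theta_k\}\,d\beta=\frac{24\,\delta}{\gamma(1-\gamma)}.\tag{EC.8}$$

Given a product line, let $\pi_k$ be the lowest margin of an offered design in $N_k$, attained by $j(k)$. Set $\pi_k=\infty$ if there is none. Call $k$ *active* if $4V_{k-1}<\pi_k\le4V_k$.

**Lemma EC.1.** *A line with $A$ active segments earns $O(A+1)$. If $k<k'$ are active, then $j(k)\notin N_{k'}$.*

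*Proof.* Consider a customer in segment $k$. If she buys outside $N_k$, she pays at most $\xi$. If she buys in $N_k$, then (EC.7) shows that she pays at most $\pi_k+\xi$, and that $\pi_k\le Y+\xi$. In either case, her payment is at most

$$\pi_k\,\mathbb I\{Y\ge\pi_k/2\}+3\xi.$$

The first term vanishes if $\pi_k>4V_k$ or $\pi_k=0$. Otherwise, its indicator requires $\beta\le2\delta^k/\pi_k$. By (EC.6), its integral is

$$O\big(\pi_k\,\eta^k(\delta^k/\pi_k)^{1-\gamma}\big)=O\big((\pi_k/V_k)^\gamma\big).$$

This is $O(1)$ for an active segment, and $O(\delta)$ when $\pi_k\le4V_{k-1}$. Summing over segments, and using (EC.8) and $\delta L\le1$, proves the first claim.

For the second, $j(k)\in N_{k'}$ would give $\pi_{k'}\le\pi_k\le4V_{k'-1}$, so $k'$ would not be active. □

**Lemma EC.2.** *Let $I$ be a set of segments. Suppose that each $k\in I$ has a lottery over $N_k$ that puts probability at most $1/2$ on $N_{k'}$, for every other $k'\in I$. Offering these lotteries at margins $V_k/16$ earns at least $|I|/64$.*

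*Proof.* Fix $k\in I$, and consider the customers with $\theta_k\le\beta\le2\theta_k$ and $y_k\ge1/2$. They lie in segment $k$, with $Y\ge V_k/4$ and $\xi<V_k/16$. Their own lottery gives utility at least $Y-V_k/16$. Every other option gives at most $Y/2+\xi$, which is smaller.

By (EC.6), these customers have mass at least $\eta^k\theta_k^{1-\gamma}/4$. Each pays $V_k/16$, so together they pay at least $1/64$. □

### EC.9.3. Proof of part (b)

Let the sets $N_k$ be all pairs of designs, and use the uniform lottery on each pair. By Lemma EC.2, this menu earns at least $\binom n2/64$. By Lemma EC.1, the designs $j(k)$ of the active segments of any line are distinct. Every line therefore earns $O(n)$. □

### EC.9.4. Proof of part (c)

We use the graph-product argument of Chalermsook et al. (2013). We may assume that $\epsilon<1$. Let $G$ be a graph on $g$ vertices, and fix an integer $r>4/\epsilon$. Let $\Gamma$ be the graph on the $r$-tuples of vertices of $G$, with two tuples adjacent if they are adjacent in some coordinate.

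Take $n=L=g^r$. Identify both designs and segments with the vertices of $\Gamma$, in any order. Let $N_k$ consist of $k$ and its neighbors.

Suppose that $G$ has an independent set of size at least $g^{1-\epsilon/4}$. Its $r$th power $I$ is independent in $\Gamma$. Apply Lemma EC.2, offering design $k$ itself for each $k\in I$. This gives $Z_n^*\ge n^{1-\epsilon/4}/64$. By Lemma EC.1, any line with profit at least $Z_n^*/n^{1-\epsilon}$ has $\Omega(n^{3\epsilon/4})$ active segments, for large $g$.

At most $rg$ active segments have $j(k)\ne k$. To see this, assign to each such $k$ a coordinate $i$ in which $k_i$ and $j(k)_i$ are adjacent. If $k<k'$ received the same coordinate $i$ and had $k_i=k'_i$, then $j(k)\in N_{k'}$. This contradicts Lemma EC.1.

Since $rg\le rn^{\epsilon/4}$, at least $n^{\epsilon/2}$ active segments have $j(k)=k$, for large $g$. By Lemma EC.1, they form an independent set in $\Gamma$. Each coordinate projection of this set is independent in $G$, and one projection has at least $g^{\epsilon/2}$ vertices.

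Given the approximate line, we compute these projections and return the largest, or a single vertex if they are empty. If $G$ has an independent set of size at least $g^{1-\epsilon/4}$, the result is within a factor $g^{1-\epsilon/2}$ of the maximum. Otherwise, any vertex is within a factor $g^{1-\epsilon/4}$. We have thus approximated maximum independent set within $g^{1-\epsilon/4}$, which is NP-hard (Zuckerman 2007). □
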